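# Policy graphs for average-cost LQG control: A sharp threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized policy graph (GPG) of Bai, Hsu and Lee is a finite-state controller with continuous input, which they calibrated on linear-quadratic-Gaussian (LQG) control. This paper determines how far the representation can go on that task. We consider the average cost of stabilizable, detectable plants with positive definite cost and noise matrices. With arbitrary measurable edge classifiers, a finite GPG achieves finite cost if and only if the plant has spectral radius at most one. For such plants, the best $n$-node graph has excess cost $\Theta(n^{-2/r})$, where $r\ge1$ is the minimal order of the optimal linear controller. The form of the classifiers matters. On a chain of three or more integrators with a noisy position sensor, every finite graph with the original likelihood-weighted classifiers has infinite cost.

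**Keywords:** Continuous POMDPs, finite-state controllers, LQG control, lower bounds

## 1. Introduction

A policy graph is an attractive way to execute a plan for a partially observable Markov decision process (POMDP), because the robot remembers only its current node. Bai et al. (2014) extended policy graphs to continuous observations by giving each node a classifier that selects the next node. Their first experiment approximates an average-cost LQG task with a 1024-node graph. Their analysis assumes bounded rewards, discounting and bounded observations, so it does not say what a graph can achieve on this task.

The first question is whether a finite graph can keep the cost finite at all. Consider a triple integrator with a position sensor. Noise occasionally carries the state arbitrarily far away. To bring it back, a controller needs the velocity and acceleration, which are small differences of very large readings. A finite graph cannot store these readings, or even their order of magnitude.

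We show that it need not. It suffices to keep a few digits from the middle of each reading, at positions set by the size of that reading. This idea stabilizes every stabilizable, detectable plant of spectral radius at most one, whatever its Jordan structure.

The second question is how much each additional node can buy. For the same plants, with positive definite cost and noise matrices, we prove matching bounds of order $n^{-2/r}$ on the excess cost. The exponent is set by the order $r\ge1$ of the optimal controller. The lower bound covers all classifiers and action sets, including graphs that try to store information in the plant.

The third question is whether the classifiers of Bai et al. reach these limits. In general they do not. With a scalar Gaussian sensor they cannot distinguish large readings of the same sign, and on the triple integrator this makes the average cost infinite for every number of nodes and samples.

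## 2. Related work

Without noise, bounded feedback stabilizes a stabilizable linear plant exactly when its spectral radius is at most one (Yang et al., 1997). That feedback takes a continuum of values. With noise, Ramponi et al. (2010) obtain bounded second moments when the state is observed and all unit-circle Jordan blocks have size one. The closest result to our first theorem is by Chatterjee et al. (2011), who treat such plants with a finite quantizer of the exact state and finitely many actions. Their noise needs only four moments. We assume Gaussian noise, but allow partial, noisy observations and arbitrary Jordan blocks. The obstruction for exponentially unstable plants is well known (see Nair and Evans, 2004).

A different line of work limits communication (Johnston and Yüksel, 2012; Kostina et al., 2018; Kostina and Hassibi, 2019). There the controller may keep a real-valued estimate or an unbounded zoom variable, which a GPG cannot. We borrow from this literature the division into a normal mode and an emergency mode.

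The exponent $2/r$ is familiar from vector quantization (Zador, 1982), and the cost of rounding a linear controller is a classical topic (Moroney et al., 1983). Our lower bound concerns all finite controllers in closed loop, and our upper bound accounts for overflow. More recently, Kutay et al. (2026) prove memory lower bounds for finite discounted POMDPs, and Kim (2026) analyzes LQG control from a finite history of real-valued data.

Several tools come from elsewhere. Our feedback law is the controllability function of Korobov (1979), and we analyze it by a fluid limit, as in queueing theory (Dai, 1995). Recovering a small linear combination from residues is an idea from source coding (Krithivasan and Pradhan, 2009). The instability behind our last theorem is related to that of high-order relay systems (Anosov, 1959) and to the growth of splines that vanish at their knots (Birkhoff and de Boor, 1964).

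## 3. LQG control with policy graphs

### 3.1. The model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb R^d,$$
and the cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\,(x_t^\top Qx_t+u_t^\top Ru_t).$$
Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $Q,R\succ0$. The noises are independent centered Gaussians with fixed positive definite covariances. The initial state is independent of them and is centered Gaussian with the stationary prediction covariance, so the Kalman gain $L$ is constant.

We write $\lesssim$ and $\asymp$ for relations that hold up to constants depending on the model.

### 3.2. Beliefs

We recall standard LQG facts (Åström, 1970). Under any policy the belief is Gaussian, with mean $\hat x_t$. The innovations $\nu_t=y_t-C(A\hat x_{t-1}+Bu_{t-1})$ are i.i.d. nondegenerate Gaussians, each independent of earlier observations. The optimal action is $K\hat x_t$. Put $e_t=u_t-K\hat x_t$ and $F=(I-LC)(A+BK)$. Then
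$$\hat x_t=F\hat x_{t-1}+Ly_t+(I-LC)Be_{t-1}.\tag{1}$$
If $P$ solves the control Riccati equation, $\Lambda=R+B^\top PB$, and $J^*$ is the optimal cost, completing the square gives
$$\sum_{t<T}\mathrm E(x_t^\top Qx_t+u_t^\top Ru_t)+\mathrm E\,x_T^\top Px_T=TJ^*+\mathrm E\,x_0^\top Px_0+\sum_{t<T}\mathrm E\,e_t^\top\Lambda e_t.\tag{2}$$

The *order* $r\le d$ of the optimal controller is the rank of the block Hankel matrix $\mathcal H=(KF^{i+j}L)_{0\le i,j<d}$. A minimal realization of $(F,L,K)$ generates the optimal actions as
$$s_t=F_0s_{t-1}+L_0y_t,\qquad u_t=K_0s_t,\qquad s_t\in\mathbb R^r.\tag{3}$$

### 3.3. Policies

A GPG $G$ is a finite set of nodes with a start node $g_{-1}$. Each node $g$ has an action $a(g)$ and a measurable classifier $\kappa_g$. Execution follows $g_t=\kappa_{g_{t-1}}(y_t)$ and $u_t=a(g_t)$. Let $J_n$ be the infimum of $J$ over graphs with at most $n$ nodes.

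Bai et al. (2014, equation (6)) use *likelihood classifiers*
$$\kappa(y)=\arg\max_{g\in G}\sum_{x\in S'}p(y\mid x)\,\alpha_g(x),\tag{4}$$
where $S'$ is a finite set of states. We allow any $S'$ and any real coefficients at each node, with ties broken in a fixed order.

## 4. Construction

### 4.1. Overview

Suppose that $A$ has spectral radius at most one. Split the state into a stable part $x^{\rm s}$ and a *critical* part, whose eigenvalues lie on the unit circle. The critical part is controllable and observable.

We first build a fixed graph $G_0$ that brings the state back from any distance. If there is no critical part, $G_0$ always takes action zero. We then combine $G_0$ with a rounded copy of (3).

### 4.2. Channels and chains

Choose an integer $q\ge1$ so that no ratio of two distinct critical eigenvalues of $A^q$ is a root of unity. Lemma A.2 splits the critical space into $A^q$-invariant subspaces $\mathcal X_1,\dots,\mathcal X_m$, with components $x^1,\dots,x^m$. It also gives functionals $h_j=c_j^\top CA^{q_j}$, with $0\le q_j<q$, such that

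1. $h_j$ vanishes on $\mathcal X_i$ for $i>j$;
2. $(A^q|_{\mathcal X_j},h_j)$ is observable.

Let $Z$ be the constant in Theorem A.1. The graph works in *blocks* of $b=q(2Z+2)d$ steps and takes action zero except in the last $d$ steps. In the block starting at time $t$, *channel* $j$ consists of the readings
$$c_j^\top y_{t+q_j+ql}=h_jA^{ql}x_t^j+\text{error},\qquad0\le l<(2Z+1)d.\tag{5}$$
The error is linear in $x^1_t,\dots,x^{j-1}_t$, $x_t^{\rm s}$ and the noise in the block. We divide each channel into $2Z+1$ *windows* of $d$ consecutive readings.

The real Jordan form splits each $\mathcal X_j$ into *chains*. A chain has coordinates $z\in\mathbb R^k$ or $\mathbb C^k$ in which $A^b$ acts as $\lambda(I+N)$, where $|\lambda|=1$ and $Nz=(0,z_1,\dots,z_{k-1})$. Put $D_T=\operatorname{diag}(T,T^2,\dots,T^k)$, and let $\mathbf e_i$ be the $i$th unit vector. Lemma A.3 gives a bounded feedback $\varphi$ for each chain, with $\varphi(D_Tz)=\varphi(z)$. So the graph needs to know $z$ only up to dilation.

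### 4.3. Classifier construction

Fix a window $Y_1,\dots,Y_d$, a chain of length $k$ in that channel, and the real or imaginary part of a coordinate $z_i$. By observability, this number equals $\sum_l\beta_lY_l$ for fixed real $\beta_l$ when the errors in (5) vanish. Algorithm 1 estimates it after division by $|Y_1|^{i/k}$, approximately. The parameters $\Gamma,\Delta,M$ are constants chosen in the appendix.

**Algorithm 1.** Estimate one dilated coordinate.

1. On receiving $Y_l$, set $E_l=\lfloor\log_2\max(1,|Y_l|)\rfloor$ and store $E_l\bmod(2\Gamma+1)$.
2. For each integer $o\in[-\Gamma,\Gamma]$, store $\big\lfloor\beta_lY_l/(\Delta\,2^{(E_l+o)i/k})\big\rfloor\bmod M$.
3. After the window, select for each $l$ the offset $o\equiv E_1-E_l\pmod{2\Gamma+1}$.
4. Add the selected residues, take the representative in $(-M/2,M/2]$, and return $\Delta$ times it.

Running this for all coordinates gives one estimate $\tilde z$ per window. Let $f$ be the median of the $2Z+1$ values $\varphi(\tilde z)$, taken separately for real and imaginary parts. By controllability, the last $d$ actions can be chosen, linearly in the values $f$, to add $\lambda f\mathbf e_1$ to every chain simultaneously. With time counted in blocks,
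$$z(t+1)=\lambda\big[(I+N)z(t)+f(t)\mathbf e_1\big]+\omega(t),\qquad|f|\le2\sup|\varphi|,\tag{6}$$
where the $\omega(t)$ are i.i.d. centered Gaussians.

A node of $G_0$ records the position in the block and the residues stored so far in that block. Hence $G_0$ is finite.

### 4.4. Tracking and recovery

For large $n$, let $H=\lceil\log n\rceil$ and let $h$ be a large constant times $n^{-1/r}$. Within the ball $|s|\le H$ in $\mathbb R^r$, cover each shell $2^j\le1+|s|<2^{j+1}$ by a net of radius $4^jh$. The union $\Omega$ has $\lesssim\sum_j(2^jh)^{-r}\lesssim h^{-r}$ points. Rounding to $\Omega$ has error at most $h(1+|s|)^2\le1$.

The graph has two modes.

- *Tracking.* Compute $s_t'=F_0s_{t-1}+L_0y_t$. If $|s_t'|\le H$, round it to $s_t\in\Omega$ and take action $K_0s_t$. Otherwise declare an *overflow*, take action zero, and start recovery at the next step.
- *Recovery.* Run $G_0$ from its start node until $H$ consecutive observations have norm at most $\sqrt H$. Then resume tracking with $s=0$.

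Execution starts in tracking mode with $s=0$. The graph has $|\Omega|+O(H)\le n$ nodes.

## 5. Analysis

The analysis answers the three questions of Section 1 in order. All proofs are in the appendix. The first theorem identifies the plants that a finite graph can control.

**Theorem 5.1.** *Under the assumptions of Section 3.1, some finite GPG has $J<\infty$ if and only if $A$ has spectral radius at most one. In that case $G_0$, with suitable parameters, achieves $\sup_t\mathrm E|x_t|^p<\infty$ for every $p\ge1$.*

The size of $G_0$ does not depend on how far the state wanders. The graph recovers the scale of the state from fresh observations in every block, so it never has to store it.

The next theorem gives the price of finite memory.

**Theorem 5.2.** *Under the assumptions of Section 3.1, suppose that $A$ has spectral radius at most one and $r\ge1$. Then, for all sufficiently large $n$,*
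$$J_n-J^*\asymp n^{-2/r}.$$

Thus excess cost $\epsilon$ takes $\Theta(\epsilon^{-r/2})$ nodes, with no logarithmic factor. If $r=0$, the optimal action is always zero and one node suffices.

Finally, call a graph with scalar observations *tail-constant* if, for some $Y$, each of its classifiers is constant on $(Y,\infty)$ and on $(-\infty,-Y)$.

**Theorem 5.3.** *Let $k\ge3$, $A=I+N\in\mathbb R^{k\times k}$, $B=\mathbf e_1$ and $C=\mathbf e_k^\top$, with identity noise covariances. Every finite tail-constant GPG has $J=\infty$. In particular, this holds for every finite GPG with likelihood classifiers (4).*

The theorem allows actions of any size. It also covers every finite graph built on a discretization of the observations into finitely many intervals. It does not contradict the discounted, bounded-reward guarantees of Bai et al.

## 6. Examples

### 6.1. The calibration task

Bai et al. use $A=-1$ and $B=C=Q=R=1$, with both noise variances equal to 10. This plant lies exactly on the threshold of Theorem 5.1. With $\phi=(1+\sqrt5)/2$, we have $K=L=1/\phi$, $\Lambda=\phi^2$ and $r=1$, so
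$$J_n=10\sqrt5+\Theta(n^{-2}).$$

Their 17 actions are multiples of 3. Given earlier observations, $K\hat x_t$ is Gaussian with variance $\sigma^2=10/\phi^2$. The Fourier series
$$\operatorname{dist}(s,3\mathbb Z)^2=\frac34+\frac9{\pi^2}\sum_{j\ge1}\frac{(-1)^j}{j^2}\cos\frac{2\pi js}3$$
gives $\mathrm E\,e_t^2\ge\frac34-\frac32e^{-2\pi^2\sigma^2/9}$. Finite cost implies $\liminf\mathrm E|x_T|^2/T=0$, so (2) yields $J-J^*>1.96$. Every policy on that action grid therefore costs more than 8.7% above the optimum.

### 6.2. The triple integrator

For $k=3$, Theorems 5.1 and 5.2 give graphs with excess cost $O(n^{-2/3})$. By Theorem 5.3, every finite graph with classifiers (4) has infinite cost. Here more samples and more backups cannot substitute for a richer classifier class.

## 7. Conclusion

For the LQG tasks of Section 3.1, finite policy graphs work exactly up to spectral radius one, and their best convergence rate is set by the order of the optimal controller. Reaching these limits can require classifiers that keep resolving arbitrarily large observations.

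The construction is an existence result. The graph $G_0$ is very large, and we have not optimized its size. We also leave open the leading constant in Theorem 5.2 and the case $k=2$ of Theorem 5.3.

## References

Anosov DV (1959) On stability of equilibrium states of relay systems. *Automation and Remote Control* 20.

Åström KJ (1970) *Introduction to Stochastic Control Theory*. Academic Press.

Bai H, Hsu D and Lee WS (2014) Integrated perception and planning in the continuous space: A POMDP approach. *International Journal of Robotics Research* 33(9): 1288–1302.

Birkhoff G and de Boor C (1964) Error bounds for spline interpolation. *Journal of Mathematics and Mechanics* 13.

Chatterjee D, Hokayem P, Ramponi F and Lygeros J (2011) On mean-square boundedness of stochastic linear systems with quantized observations. arXiv:1103.4959.

Dai JG (1995) On positive Harris recurrence of multiclass queueing networks. *Annals of Applied Probability* 5.

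Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Johnston AP and Yüksel S (2012) Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints. arXiv:1209.4365.

Kim M (2026) Finite memory belief approximation for optimal control in partially observable Markov decision processes. arXiv:2601.03132.

Korobov VI (1979) A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Matematicheskii Sbornik* 109.

Kostina V and Hassibi B (2019) Rate-cost tradeoffs in control. *IEEE Transactions on Automatic Control* 64.

Kostina V, Peres Y, Ranade G and Sellke M (2018) Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

Krithivasan D and Pradhan SS (2009) Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory* 55.

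Kutay E, Eryilmaz A and Shroff N (2026) Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Moroney P, Willsky AS and Houpt PK (1983) Roundoff noise and scaling in the digital implementation of control compensators. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 31.

Nair GN and Evans RJ (2004) Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization* 43.

Ramponi F, Chatterjee D, Milias-Argeitis A, et al. (2010) Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input. *IEEE Transactions on Automatic Control* 55.

Schmidt WM (1999) The zero multiplicity of linear recurrence sequences. *Acta Mathematica* 182.

Yang Y, Sontag ED and Sussmann HJ (1997) Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters* 30.

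Zador PL (1982) Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28.

## Appendix: Proofs of theorems

The following result (Schmidt, 1999) ensures that few readings in a channel are accidentally small.

**Theorem A.1.** *For each $d$ there is an integer $Z$ with the following property. Let a complex sequence satisfy a linear recurrence of order at most $d$ with nonzero characteristic roots, no two distinct ones having a root of unity as their ratio. Then the sequence is identically zero or has at most $Z$ zeros.*

Our first lemma provides the channels.

**Lemma A.2.** *The subspaces $\mathcal X_j$ and functionals $h_j$ of Section 4.2 exist.*

*Proof.* Consider the row vectors on the critical space. By observability, the rows of $C$ generate them as an $\mathbb R[A]$-module. A generic combination $c^\top C$ therefore has the same minimal polynomial as the whole module. As in the proof of the rational canonical form, the cyclic submodule it generates is a direct summand. Repeating in the quotient gives a filtration by direct summands whose successive quotients are each generated by some $c^\top C$.

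Take one such quotient, with generator $h$. Let $\mathcal P_\ell$ be its $\mathbb R[A^q]$-submodule generated by $h,hA,\dots,hA^{\ell-1}$. Then $\mathcal P_q$ is the whole quotient. We claim that each $\mathcal P_\ell$ is a direct summand.

The existence of a projection onto $\mathcal P_\ell$ commuting with $A^q$ is the solvability of a linear system. So we may complexify and treat one generalized eigenspace of $A^q$ at a time. It has the form
$$\bigoplus_{i=1}^I\mathbb C[N]/(N^{k_i}),\qquad k_1\ge\dots\ge k_I,$$
where $h=(1,\dots,1)$ and $A$ acts on summand $i$ as $\lambda_ie^N$. The $\lambda_i$ are distinct and have the same $q$th power. Polynomials in $A^q$ thus act exactly as polynomials in $N$, and $\mathcal P_\ell$ is generated over $\mathbb C[N]$ by the constant vectors $(\lambda_i^j)_i$, $0\le j<\ell$.

If $\ell\ge I$, these generate everything, by the Vandermonde determinant. Otherwise the same determinant lets us replace them by $\ell$ constant vectors whose first $\ell$ entries form the identity matrix. The $i$th vector is killed by $N^{k_i}$, since its other nonzero entries lie in summands that are no longer. Hence the last $I-\ell$ summands form a complement, proving the claim.

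We now have a filtration by $\mathbb R[A^q]$-summands, each successive quotient generated by some $h_j=c_j^\top CA^{q_j}$. Choose a complement of each term in the next, discard the zero ones, and let $\bigoplus\mathcal X_j$ be the dual decomposition. Property 1 holds because $h_j$ lies in the $j$th term. Property 2 holds because it generates the $j$th quotient. □

The next lemma is Korobov's construction, included for completeness.

**Lemma A.3.** *For each chain there are functions $\rho>0$ and $\varphi$, smooth on $z\ne0$, such that*
$$\rho(\lambda D_Tz)=T\rho(z),\qquad\varphi(\lambda D_Tz)=\lambda\varphi(z)\qquad(|\lambda|=1,\ T>0),$$
*and $\dot\rho=-1$ along $\dot z=Nz+\varphi(z)\mathbf e_1$.*

*Proof.* Let $\mathcal G(T)=\int_0^T(T-s)e^{-sN}\mathbf e_1\mathbf e_1^\top e^{-sN^\top}ds$. Then $\mathcal G(T)=D_T\mathcal G(1)D_T$ and $\mathcal G'\succ0$. So $z^*\mathcal G(\rho)^{-1}z=1$ defines a unique smooth $\rho$. Put $p=\mathcal G(\rho)^{-1}z$ and $\varphi=-\rho p_1/2$. The homogeneity relations follow.

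Integration by parts gives $N\mathcal G+\mathcal GN^\top=T\mathbf e_1\mathbf e_1^\top-\mathcal G'$. Differentiating the equation for $\rho$ gives
$$\dot\rho\;p^*\mathcal G'p=2\operatorname{Re}p^*\dot z=\rho|p_1|^2-p^*\mathcal G'p-\rho|p_1|^2.\qquad\square$$

Set $\rho(0)=\varphi(0)=0$. By homogeneity, $\varphi$ is bounded and $\rho(z)\asymp\|z\|:=\max_i|z_i|^{1/i}$.

We next show that Algorithm 1 computes the feedback whenever the last coordinate of a chain is comparable with its whole channel.

**Lemma A.4.** *For all $\delta,c_0>0$ there are $\Gamma,\Delta,M$ such that the following holds for large $T$. Suppose that a chain of length $k$ in channel $j$ satisfies*
$$|z_k|\ge c_0T^k,\qquad\rho(z)\le4T,\qquad|x^j|\le T^k/c_0,$$
*and that the errors in (5) for this channel are at most $T^{2/3}$. Then $|f-\varphi(z)|\le\delta$.*

*Proof.* Constants here may depend on $c_0$. By observability and Theorem A.1, the $(Z+1)$st smallest of the numbers $|h_jA^{ql}x^j|$ in (5) is positive when $x^j\ne0$. By continuity and homogeneity, it is $\gtrsim|x^j|\asymp T^k$. So at least $Z+1$ windows consist entirely of readings of size $\asymp T^k$.

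In such a window the exponents $E_l$ differ by a bounded amount. Choose $\Gamma$ above this bound. Step 3 then selects $o=E_1-E_l$. With $T'=2^{E_1/k}\asymp T$, the vector $D_{T'}^{-1}z$ lies in a fixed compact set avoiding zero.

The sum of the selected integers, before reduction, is $O(1+1/\Delta)$. Step 4 therefore recovers it if $M$ is large in terms of $\Delta$, and
$$\tilde z=D_{T'}^{-1}z+O(\Delta+T^{-1/3}).$$
Since $\varphi(D_{T'}^{-1}z)=\varphi(z)$, uniform continuity gives $|\varphi(\tilde z)-\varphi(z)|\le\delta/2$ for small $\Delta$ and large $T$. This holds in a majority of windows, so both medians are within $\delta/2$. □

When $z_k$ is small, the residues may give a wrong answer. The next lemma shows that this is harmless.

**Lemma A.5.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds when $T=\rho(z(0))$ is large. Let $z$ obey (6) up to time $t_*\le T/2$, and suppose that*

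1. *$\big|\sum_{s<t}\lambda^{-s}\omega(s)\big|\le\delta T$ for $t\le t_*$;*
2. *$|f(t)-\varphi(z(t))|\le\delta$ whenever $t<t_*$ and $|z_k(t)|\ge\delta T^k$.*

*Then $|\rho(z(t))-(T-t)|\le\epsilon T$ for $t\le t_*$.*

*Proof.* Passing to $\lambda^{-t}z(t)$, we may assume $\lambda=1$. Extend the trajectory past $t_*$ with $\omega=0$ and $f=\varphi(z)$.

Suppose there are counterexamples with $\delta\to0$ and $T\to\infty$. On $[0,1/2]$, the paths $\zeta^T(s)=D_T^{-1}z(\lfloor sT\rfloor)$ are bounded, by induction on the coordinate. They satisfy
$$\zeta^T(s)=\zeta^T(0)+\int_0^s\big(N\zeta^T(u)+f(\lfloor uT\rfloor)\mathbf e_1\big)du+o(1)$$
uniformly. Along a subsequence, the inputs converge weak-* to some $\bar f$ and the paths converge uniformly to a Lipschitz $\zeta$. The limit satisfies $\dot\zeta=N\zeta+\bar f\mathbf e_1$ and $\rho(\zeta(0))=1$.

By condition 2, $\bar f=\varphi(\zeta)$ almost everywhere on $\{\zeta_k\ne0\}$. A Lipschitz function has derivative zero almost everywhere on its zero set. Since $\dot\zeta_i=\zeta_{i-1}$, it follows that $\zeta=0$ almost everywhere on $\{\zeta_k=0\}$.

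Thus, until $\zeta$ first vanishes, $\bar f=\varphi(\zeta)$ almost everywhere and $\rho(\zeta(s))=1-s$. So $\zeta$ does not vanish on $[0,1/2]$, and this identity holds throughout. Uniform convergence now contradicts the choice of counterexamples. □

To combine the chains, give a chain of length $k$ in channel $j$ the weight $\gamma=k(2d)^{m-j}$. Let $\bar\gamma$ be the largest weight, and define
$$\Phi=\max_{\text{chains}}\rho(z)^\gamma.$$
The critical state has norm $\lesssim1+\Phi$, and $\Phi$ is at most polynomial in $|x|$.

For a level $S$, each chain has the time scale $T_S=S^{1/\gamma}$. Call an interval of blocks *$S$-quiet* if

- $|x^{\rm s}|$, $|w|$ and $|v|$ stay below $S^{1/(2\bar\gamma)}$ on it;
- for every chain, $|\sum\lambda^{-s}\omega(s)|\le T_S^{3/4}$ over each subinterval of at most $T_S$ blocks.

**Lemma A.6.** *The parameters of $G_0$ can be fixed so that, for all large $S$, the following holds. If $\Phi(0)\le2S$ and $[0,t_*)$ is $S$-quiet, then $\Phi(t)\le4S$ for $t\le t_*$, and $\Phi(t)\le S$ for $3S\le t\le t_*$.*

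*Proof.* Choose $\epsilon\le1/8$ with $(1+\epsilon)^{\bar\gamma}\le2$, and take $\delta$ from Lemma A.5.

Consider a quiet block with $\Phi\le4S$ and a chain of length $k$ in channel $j$. For every $i$ we have $|x^i|\lesssim S^{(2d)^{i-m}}$. Hence $|x^j|\lesssim T_S^k$, while $|x^i|\lesssim T_S^{k/(2d)}\le T_S^{1/2}$ for $i<j$. The errors in (5) are therefore $O(T_S^{1/2})$. Also $\rho(z)\le4T_S$. Apply Lemma A.4 with $T=T_S$ and a small $c_0$ independent of $S$. This fixes the parameters and gives
$$|f-\varphi(z)|\le\delta\quad\text{whenever}\quad|z_k|\ge\delta(T_S/2)^k.$$

Follow this chain up to $t_*$, or up to the first time that $\Phi>4S$ if this is earlier. Divide its trajectory into stretches.

- A stretch starting at $\rho=T\in[T_S/2,2T_S]$ lasts $\lfloor T/2\rfloor$ blocks. By Lemma A.5, it stays below $(1+\epsilon)T$ and, if completed, ends below $3T/4$.
- A stretch starting at $\rho<T_S/2$ lasts one block. Apart from the factor $\lambda$, the vector $D_{T_S}^{-1}z$ changes by $o(1)$, so the stretch ends below $3T_S/4$.

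Initially $\rho\le2^{1/\gamma}T_S$, so $\rho^\gamma\le2(1+\epsilon)^\gamma S\le4S$ throughout, including at the final time. This holds for every chain, so $\Phi$ never exceeds $4S$.

Three stretches take at most $3S$ blocks. Every later stretch starts below $\frac{27}{32}T_S$ and hence stays below $T_S$. This gives $\Phi\le S$. □

*Proof (Theorem 5.1).* Suppose first that $\ell A=\lambda\ell$ with $\ell\ne0$ and $|\lambda|>1$. A finite graph has bounded actions. So $\lambda^{-t}\ell x_t$ is a Gaussian with variance bounded below, plus a uniformly bounded term. It has modulus at least one with probability bounded below, and therefore $J=\infty$.

Now let the spectral radius be at most one, and start $G_0$ at a fixed state $x$. We show that, for every $p$,
$$\mathrm E|x_t|^p\le\operatorname{poly}_p(|x|)\ \text{ for all }t,\qquad\mathrm E|x_t|^p=O_p(1)\ \text{ for }t\ge t(x),\tag{7}$$
where $t(x)$ is a polynomial in $|x|$. Averaging over $x_0$ then proves the theorem.

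The stable part is the sum of a decaying transient, a bounded term and a Gaussian with bounded covariance. It therefore satisfies (7), and it suffices to bound $\Phi$ at block boundaries.

Count time in blocks, and let $S_x$ be a sufficiently large polynomial in $|x|$. In particular, $\Phi(0)\le S_x/2$, and the transient is at most one after time $S_x$. By Gaussian tail bounds, a fixed interval of at most $12S$ blocks fails to be $S$-quiet with probability $\lesssim e^{-S^c}$, for some $c>0$. This holds if $S\ge S_x/4$, and also if the interval starts after $S_x$.

Fix $t$ and a large integer $S$. Put $t_0=t$ and $t_{i+1}=t_i-3\cdot2^iS$. If $[t_{i+1},t_i)$ is $2^iS$-quiet, Lemma A.6 gives
$$\Phi(t_{i+1})\le2^{i+1}S\ \Longrightarrow\ \Phi(t_i)\le2^iS.\tag{8}$$

Suppose $S\ge S_x$, and let $I$ be the last index with $t_I\ge0$. If $[0,t_I)$ is $2^{I-2}S$-quiet, Lemma A.6 gives $\Phi(t_I)\le2^IS$. Applying (8) and a union bound, and decreasing $c$, we obtain
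$$\Pr(\Phi(t)>S)\lesssim e^{-S^c}.\tag{9}$$

If instead $S<S_x$ and $t\ge7S_x$, let $I$ be the first index with $2^IS\ge S_x$. Then $t_I\ge S_x$. Apply (9) at time $t_I$ and level $2^IS$, followed by (8). This proves (9) in this case too. Integrating the tails gives (7). □

*Proof (Theorem 5.2).* **Lower bound.** Let an $n$-node graph have $J-J^*<\epsilon\le1$. Finite cost implies $\liminf\mathrm E|x_T|^2/T=0$. By (2) and averaging, there is a time $t\ge d$ such that $e=(e_{t-d},\dots,e_{t+d-1})$ satisfies $\mathrm E|e|^2\lesssim\epsilon$.

Put $Y^-=(y_t,\dots,y_{t-d+1})$ and $Y^+=(y_{t+1},\dots,y_{t+d-1})$, and let $\nu$ collect the corresponding innovations. Iterating (1) gives fixed matrices $M_i$ with
$$(u_t,\dots,u_{t+d-1})=\mathcal HY^-+M_1Y^++M_2\hat x_{t-d}+M_3e,\tag{10}$$
$$(Y^-,Y^+)=M_4\hat x_{t-d}+M_5\nu+M_6e.\tag{11}$$
By Markov's inequality, there is an event of probability at least $1/2$ on which $|e|\lesssim\sqrt\epsilon$ and $|\nu|\lesssim1$.

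Condition on $y_0,\dots,y_{t-d}$. On this event, (11) puts $(Y^-,Y^+)$ in a fixed ball of radius $O(1)$. The left side of (10) is determined by $g_t$ and $Y^+$. So, for each $Y^+$, the vector $\mathcal HY^-$ lies within $O(\sqrt\epsilon)$ of one of $n$ points. Since $\mathcal H$ has rank $r$, Fubini's theorem confines $(Y^-,Y^+)$ to a set of volume $\lesssim n\epsilon^{r/2}$.

The density of $(Y^-,Y^+)$ given $y_0,\dots,y_{t-d}$ is a product of $2d-1$ innovation densities. It is therefore bounded, independently of the graph. Hence $1\lesssim n\epsilon^{r/2}$.

**Upper bound.** Use the graph of Section 4.4. The closed loop of the plant with (3) is stable, since it is a quotient of an invariant subspace of the usual LQG closed loop. Choose $\theta<1$ above the spectral radii of this loop, the filter error and the stable part of $A$. With $w_{-1}=0$, put
$$\xi_t=1+\theta^t|x_0|+\sum_{i=0}^t\theta^{t-i}(|w_{i-1}|+|v_i|).$$
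These variables have uniformly sub-Gaussian tails. The prediction and estimation errors at time $t$ are $\lesssim\xi_t$.

*Overflows are rare.* Suppose a tracking phase starts at time $\tau>0$. All earlier actions are $O(H)$, and the last $H$ are $O(1)$. So the stable part is $\lesssim\xi_\tau$ at times $\tau-d,\dots,\tau$. The last $d$ observations are at most $\sqrt H$, so observability gives $|x_\tau|\lesssim\sqrt H+\xi_\tau$. This also holds for $\tau=0$.

Rounding errors are at most one. By stability, throughout the phase and at its overflow,
$$|x_t|+|s_t'|\lesssim\theta^{t-\tau}\sqrt H+\xi_t.\tag{12}$$
For large $n$, an overflow at $t$ therefore implies $\xi_t\gtrsim H$ and $|x_t|\lesssim\xi_t$.

*Recovery is cheap.* If an overflow occurs at $t$ and tracking resumes at $\tau$, define
$$\chi_t=\sum_{i=t}^{\tau}\big(H^2+|x_i|^2+\xi_i^2\big).$$
If there is no overflow at $t$, put $\chi_t=0$.

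Condition on the past at an overflow, and imagine that $G_0$ runs forever afterwards. Divide the run into stages. A stage starting at state $x$ lasts $t(x)+H$ steps, rounded up to whole blocks. By (7) with $p=4$, the conditional probability that one of its last $H$ observations exceeds $\sqrt H$ is $O(1/H)\le1/2$. So the actual recovery reaches stage $j\ge0$ with probability at most $2^{-j}$.

By (7), the state at the start of each stage after the first has bounded moments. The length of a stage is known at its start. Over the stage, $\xi$ contracts by at least the factor $\theta$ and gains a term with bounded moments. It follows from (7) that each stage contributes to $\chi_t$ a sum with second moment at most $H^6\operatorname{poly}(\xi_t)$, uniformly in $j$.

The Cauchy–Schwarz inequality now bounds the conditional mean of $\chi_t$ by $H^3\operatorname{poly}(\xi_t)$. Since an overflow requires $\xi_t\gtrsim H$,
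$$\mathrm E\chi_t\lesssim e^{-cH^2}.\tag{13}$$

*Tracking is accurate.* In a tracking phase, the plant, the controller and the Kalman predictor form a stable linear system with output $e_t$. Its inputs are the noises and the rounding errors $\eta_t=s_t-s_t'$. With zero initial state and no rounding, $e_t$ vanishes for every noise sequence, because (3) realizes the optimal controller. So the transfer from the noises to $e$ is zero.

Over any initial segment of a phase starting at $\tau$, stability and (12) give
$$\sum|e_t|^2\lesssim|x_\tau|^2+\xi_\tau^2+\sum|\eta_t|^2\lesssim|x_\tau|^2+\xi_\tau^2+H^2+h^2\sum\xi_t^4.$$
Except in the first phase, the first three terms on the right are included in the preceding $\chi$. Outside tracking, $|e_t|^2\lesssim|x_t|^2+\xi_t^2$, which is also included. By (13),
$$\sum_{t<T}\mathrm E|e_t|^2\lesssim H^2+T\big(h^2+e^{-cH^2}\big).$$
Dropping the nonnegative terminal term in (2) gives $J-J^*\lesssim n^{-2/r}$. □

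*Proof (Theorem 5.3).* The difference of two scores in (4) is $e^{-y^2/2}$ times a finite linear combination of real exponentials in $y$. It is identically zero or has constant sign on each tail. So graphs with classifiers (4) are tail-constant.

Fix a tail-constant graph. Constants may now depend on it. If all observations from some time on exceed $Y$, the graph produces an eventually periodic *nominal* action sequence. Its partial sums are $-\mu t+O(1)$, where $\mu$ depends on the current node. Define $\mu$ for the negative tail in the same way, with signs reversed. Only finitely many values of $\mu$ occur.

*The noiseless motion.* Let $\mu>0$, and let $z$ have nonnegative coordinates with $\|z\|=1$. The solution of $\dot\zeta=N\zeta-\mu\mathbf e_1$ from $z$ has
$$\zeta_k(s)=\sum_{j=0}^{k-1}z_{k-j}\frac{s^j}{j!}-\mu\frac{s^k}{k!}.$$
As $\zeta_k(s)/s^k$ decreases strictly from $+\infty$ to $-\mu/k!$, there is a unique positive zero $\tau$. Eliminating $\mu$ gives, for $1\le i<k$,
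$$\zeta_{k-i}(\tau)=-i!\sum_{j=0}^{k-1}z_{k-j}\frac{\tau^{j-i}}{j!}\left[\binom ki-\binom ji\right]<0.$$
In particular the zero is simple, and the term $i=j=k-1$ gives
$$\zeta_1(\tau)\le-(k-1)z_1\le-2z_1.\tag{14}$$
By compactness, uniformly over $z$ and the positive values of $\mu$, we have $\tau\asymp1$ and $\|\zeta(s)\|\asymp1$ on $[0,\tau]$. There is also $c_1\in(0,1/2)$ with $|\zeta_i(\tau)|\ge2c_1\|\zeta(\tau)\|^i$ for $i<k$.

Say that a *launch of size $T$* occurs at time $t$ if $z=x_t$ or $z=-x_t$ satisfies
$$\|z\|=T,\qquad z_k\ge T,\qquad z_i\ge c_1T^i\quad(i<k).$$
Consider a launch of large size, and condition on the state and the preceding node. By symmetry take the positive sign, and reset time to zero. Let $z(t)$ be the noisy trajectory under the nominal actions. It equals the true trajectory as long as all earlier observations exceed $Y$.

*Case 1: $\mu\le0$.* The partial sums of the first coordinate of $w$ stay nonnegative for $t$ steps with probability $\binom{2t}t4^{-t}\ge1/(2\sqrt t)$. This is Sparre Andersen's theorem (Feller, 1971, Chapter XII). Independently, with probability at least $1/2$, the following holds for all $s\ge0$: the $s$-step partial sums of the other coordinates have modulus at most $s\sqrt T$, and $|v_s|\le(1+s)\sqrt T$.

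On both events, $z_1(s)\ge c_1T/2$ for $s\le t$. Induction on $i\ge2$ gives $z_i(s)\ge z_i(0)+c_1Ts/4$. All observations up to time $t$ therefore exceed $Y$, and $|x_t|\ge t$. Hence $\mathrm E|x_t|^2\gtrsim t^{3/2}$. If such a launch has positive probability at any time, then $J=\infty$.

*Case 2: $\mu>0$.* With probability $1-O(1/T)$, all partial sums of $w$ and all values of $v$ in the next $(\tau+2)T$ steps have norm at most $T^{3/4}$. Then
$$D_T^{-1}z(\lfloor sT\rfloor)=\zeta(s)+o(1)\qquad(s\le\tau+1),$$
uniformly over launches, where $\zeta(0)=D_T^{-1}z(0)$.

Since $\zeta_{k-1}(0)\ge c_1$, the coordinate $z_k$ increases during an initial interval of length $\asymp T$. After that interval, $\zeta_k$ is bounded below until it approaches its simple zero. So the first time $t_1$ with $z_k(t_1)<T$ is $(\tau+o(1))T$, and the true trajectory is nominal up to $t_1$.

Whatever action is taken at $t_1$, we have $D_T^{-1}x_{t_1+1}=\zeta(\tau)+o(1)$. The last coordinate of $x_{t_1+1}$ is at most $T+2T^{3/4}-cT^{k-1}$, for some $c>0$. As $k\ge3$, this is a launch of the opposite sign. By (14), its first coordinate is at least $3/2$ times as large in modulus as before. Between the two launches, $\|x_t\|\gtrsim T$.

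We may now assume that all sufficiently large launches fall under Case 2, almost surely. Since $x_0$ has a positive density, it is a launch of size at least $T_0$ with positive probability, for any $T_0$. The $j$th subsequent launch has size at least $c_1(3/2)^jT_0$. For large $T_0$, the conditional failure probabilities therefore sum to less than $1/2$. So $|x_t|\to\infty$ with positive probability. By Fatou's lemma $\mathrm E|x_t|^2\to\infty$, and $J=\infty$. □
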